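\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{mdframed}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\pop}{\mathcal{E}}
\newcommand{\Av}{\mathbf{A}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\Vv}{\mathbf{V}}
\newcommand{\Wv}{\mathbf{W}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\xb}{\overline{x}}
\newcommand{\vb}{\overline{v}}
\newcommand{\hs}{h_*}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimax Recovery Guarantees of Underparametrized Gated Deep Inverse Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimax Recovery with Gated DIP Networks}
\institute{}
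\maketitle

\begin{abstract}
A Deep Inverse Prior (DIP) reconstructs an image by fitting an untrained network to one set of measurements. The usual guarantees for its gradient dynamics need very wide networks, which act as linear filters and blur edges. We prove that a narrow untrained network can recover edges at the best possible statistical rate. The network combines three two-layer DIPs through a sigmoid gate. It is trained by gradient flow from zero, on a least-squares loss plus the variance of the gate. For piecewise $C^\alpha$ images with contrasted $C^\alpha$ edges, $\alpha\ge2$, the flow reaches squared error $m^{-\alpha/(\alpha+1)}$ in inpainting and denoising, and $m^{-\alpha/(2\alpha+1)}$ in tomography, up to logarithms. Here $m$ is the sample size or the inverse noise variance. These rates are minimax optimal. In denoising they improve polynomially on those of linear methods, of total variation and, for $\alpha>2$, of curvelets. Neither overparametrization, early stopping nor an initial guess of the edges is needed.
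\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
We wish to recover an image $\xb$ from linear observations $y=\Av\xb+\epsilon$. The DIP method \cite{ulyanov} writes the candidate image as the output of a network with a fixed input, and trains the weights on $y$ alone. Buskulic, Qu\'eau and Fadili \cite{bqf} studied the gradient flow of the two-layer model $\Vv\phi(\Wv\uv)$, with $\Vv$ fixed. They proved that it fits the observations when the width is large. They left open how much overparametrization is really necessary, and whether the output is close to $\xb$ itself.

The second question is the one that matters in imaging. To answer it, one has to compare the error with the best that any method can achieve on a realistic class of images. The standard benchmark is the class of \emph{cartoons}, which are smooth functions with jumps along smooth curves \cite{kt,donoho}. Linearizing a wide network cannot settle this case: it produces a linear estimator, and linear estimators are polynomially suboptimal on cartoons (Proposition~\ref{prop:lower}). The need for an analysis of narrower untrained networks that explains their advantage over linear methods is stressed in \cite{scarlett}.

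\subsection{Contributions}
We give such an analysis for the gated generator
\begin{equation}\label{eq:gen}
x=\mu\,v_++(1-\mu)\,v_-,\qquad \mu=S(z),\qquad S(w)=\frac1{1+e^{-w}} .
\end{equation}
Each of the images $z,v_+,v_-$ is produced by a two-layer network as in \cite{bqf}, whose fixed layer is an upsampling filter. With $J=v_+-v_-$ and a least-squares data term $\ell$, we train all hidden weights together by
\begin{equation}\label{eq:flow}
\dot\Wv(t)=-\nabla_\Wv\loss,\qquad \Wv(0)=0,\qquad
\loss=\ell(x)+\tfrac12\operatorname{avg}\big(\mu(1-\mu)J^2\big).
\end{equation}
The quantity $\mu(1-\mu)J^2$ is the variance that the output would have if each gate were a Bernoulli variable of mean $\mu$. It contains no spatial derivative.

The loss is non-convex, and the network has far fewer neurons than there are samples. We prove that the flow nevertheless finds all the edges, whatever their number and topology. It attains the minimax rate in inpainting, denoising and tomography, for every smoothness $\alpha\ge2$. In Gaussian compressed sensing it attains the rate $m^{-\alpha/4}$. To our knowledge, this is the first proof that a network trained by a gradient method attains the minimax rates for cartoons.

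\subsection{Relation to Prior Work}

\subsubsection{Deep Inverse Prior}
The work \cite{bqf} was extended in \cite{bfq}, where signal recovery is derived from an injectivity assumption on the set of signals that the network generates. In \cite{hs1,hs2,jahn}, wide convolutional generators are shown to recover smooth signals, by comparison with their linearization. For underparametrized decoders \cite{hh}, recovery results concern a global minimizer \cite{heckel}, or assume that one can project onto the range of the network \cite{jagatap}. See \cite{arridge} for a recent survey. The combination \eqref{eq:gen} of three untrained networks, with a term that favours binary masks, is the Double-DIP model \cite{double}. For ill-posed operators we use the back-projection loss of \cite{bpdip}.

\subsubsection{Estimation of Images with Edges}
Minimax theory for cartoons goes back to \cite{kt}. In denoising, total variation has the guarantee $m^{-1/2}$ \cite{hr}, and wedgelets and curvelets reach $m^{-2/3}$ \cite{donoho,cd04}. Optimal rates for larger $\alpha$ are obtained by explicit searches over geometries \cite{kt,bandlets}. The optimal rate in tomography for $\alpha=2$ is due to \cite{cd02}. Deep networks approximate cartoons optimally \cite{pv}, and global minimizers of their empirical risk are nearly minimax \cite{imaizumi}. These results do not show that training finds such networks.

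Our loss is the fidelity term of the piecewise smooth Chan--Vese model \cite{vese}, without the length penalty. It is also the competitive loss for mixtures of experts \cite{jacobs}. Global minimization of the Chan--Vese energy for fixed intensities is treated in \cite{cen}, and level sets parametrized by radial functions are used in \cite{aghasi}.

\subsubsection{Non-Convex Training Dynamics}
Two of our ingredients have known prototypes. For halfspaces under bounded label noise, the gradient of a sigmoid loss is correlated with the true parameter \cite{dktz}. Also, a coordinatewise reparametrization turns gradient flow into mirror flow \cite{amid}, to which Bregman comparison inequalities apply \cite{paik}. We add three arguments. A maximum principle prevents the flow from missing a region. A Hardy inequality converts gradient correlation into a bound on the misclassified area. A reverse H\"older inequality shows that noise cannot hold an edge in a wrong place, down to the minimax accuracy.

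\section{DIP Guarantees}

\subsection{Notations}
Images are functions on $\T=(\R/\Z)^2$. We write $\norm\cdot$ for the norm of $L^2(\T)$, $H^r$ for the Sobolev spaces, $|\cdot|$ for a Euclidean norm or an area, and $\Ball(p,r)$ for a ball. We fix $\alpha\ge2$ and $M\ge2$. Constants $C$ depend only on $(\alpha,M)$.

The target accuracy $\delta$ is assumed smaller than a constant $\delta_0(\alpha,M)$. We set $\lambda=\log(1/\delta)$, and write $X\lesssim Y$ if $X\le\lambda^CY$. In an error term $\delta^q$, the exponent $q$ may be taken as large as desired at the price of the constants. Such terms therefore absorb factors polynomial in $1/\delta$.

\subsection{Main Result}

\paragraph{\textbf{Standing Assumptions}}
\begin{mdframed}
\begin{enumerate}[label=\textbf{A-\arabic*},leftmargin=*]
\item\label{a:edge} $E=\{\gamma>0\}$, where $\norm{\gamma}_{C^\alpha}\le M$ and $|\gamma|+|\nabla\gamma|\ge1/M$.
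\item\label{a:int} $\xb=b_++f_+$ on $E$ and $\xb=b_-+f_-$ off $E$, where $\norm{f_\pm}_{C^\alpha}\le M$ and $\norm{f_\pm}_\infty\le1-1/M$.
\item\label{a:off} The offsets $b_\pm$ are known measurable functions, with $|b_\pm|\le M$ and $|b_+-b_-|\ge6$. In models \ref{m:bp} and \ref{m:cs} below, also $\norm{b_\pm}_{C^2}\le M$.
\end{enumerate}
\end{mdframed}
The functions $\gamma$ and $f_\pm$ are unknown. With $b_\pm=\pm3$, the assumptions describe shaded bright objects on a shaded dark background. Corollary~\ref{cor} removes the knowledge of the offsets in the inpainting model.

\paragraph{\textbf{Observation Models}}
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item\label{m:inp} \emph{Noisy inpainting.} We observe $y_i=\xb(p_i)+\epsilon_i$ for $i\le m$. The $p_i$ are uniform on $\T$, the $\epsilon_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma\le M$, and all are independent. We take $\ell(x)=\frac1{2m}\sum_i(x(p_i)-y_i)^2$.
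\item\label{m:bp} \emph{Operators of order $a\in[0,2]$.} Back-projecting the data gives $Y=\xb+m^{-1/2}\zeta$, where $\zeta$ is a centered Gaussian field with $\E\ip\zeta F^2\le M^2\norm F_{H^a}^2$. We take $\ell(x)=\frac12\norm x^2-\ip Yx$.
\item\label{m:cs} \emph{Compressed sensing.} We observe $y_i=\ip{\xi_i}\xb+\epsilon_i$ for $i\le m$, with independent white noises $\xi_i$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$, where $\sigma^2\le\delta$. We take $\ell(x)=\frac1{2m}\sum_i(\ip{\xi_i}x-y_i)^2$.
\end{enumerate}
The average in \eqref{eq:flow} is over the $p_i$ in \ref{m:inp}, and over $\T$ otherwise. Model \ref{m:bp} covers denoising ($a=0$) and deconvolution in white noise. It also covers the Radon transform ($a=1/2$) of an image supported in a fixed compact subset of $(0,1)^2$. In that case $Y$ is the filtered back-projection, multiplied by a smooth cutoff equal to one on that subset.

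\paragraph{\textbf{Architecture}}
Let $G_h$ be the periodized Gaussian density of standard deviation $h$. Let $\Gamma_h$ be the regular $N\times N$ grid of $\T$, with $N=\lceil\lambda/h\rceil$. Gaussian upsampling is the map
\[
\Uv_hc=N^{-2}\sum_{j\in\Gamma_h}c_j\,G_h(\cdot-j).
\]
Let $\hs$ be the power of two in $(\delta^{1/\alpha}/2,\delta^{1/\alpha}]$, and let $h'=\sqrt{\hs}$. Define the pyramid $\Vv c=\sum_hh\,\Uv_hc^{(h)}$, where $h$ ranges over the powers of two in $[\hs,1/\lambda]$. With $\phi=\tanh$, the three networks are
\[
z=\Vv c,\quad c=\delta^{-1}\phi(\Wv_z\uv),\qquad
v_\pm=b_\pm+\Uv_{h'}d_\pm,\quad d_\pm=\phi(\Wv_\pm\uv').
\]
The inputs are any vectors with $|\uv|=\delta$ and $|\uv'|=1/h'$. The trained weights are $\Wv=(\Wv_z,\Wv_+,\Wv_-)$. The number of neurons is $k\lesssim\delta^{-2/\alpha}$.

We view $\loss$ as a function of $c$ and $d=(d_+,d_-)$. It is convex in $d$. Its noiseless, fully observed counterpart is
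\[
\pop(c,d)=\tfrac12\norm{x-\xb}^2+\tfrac12\int\mu(1-\mu)J^2 .
\]
A triple $(c,d,c')$ is \emph{admissible} if $\norm c_\infty\le1/\delta$, $\norm d_\infty\le1$ and $\norm{c'}_\infty\le2/\delta$. The vector $c'$ is a direction of variation of $c$, and we write $\psi=\Vv c'$.

\paragraph{\textbf{Well-posedness}}
Almost surely, $\loss$ is a smooth function of $\Wv$ with bounded first and second derivatives. Hence \eqref{eq:flow} has a unique global solution, along which $\loss$ is non-increasing.

\begin{theorem}\label{thm}
Assume \ref{a:edge} to \ref{a:off}. There are constants $C_1,C_2,C_3$, depending only on $(\alpha,M)$, for which the following holds.
\begin{enumerate}[label=(\roman*)]
\item Suppose that, for some number $\loss_0$ and all admissible triples,
\begin{align}
|\loss-\loss_0-\pop|&\le\tfrac12\pop+\delta,\label{eq:P1}\\
|\ip{\nabla_c\loss-\nabla_c\pop}{c'}|&\le\int S'(z)|\psi|+\delta^4\quad\text{if }\ (1+\norm c_\infty)\,\pop\le\lambda^{C_1}.\label{eq:P2}
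\end{align}
Then the flow \eqref{eq:flow} satisfies
\begin{equation}\label{eq:main}
\norm{x(t)-\xb}^2+\big|\{z(t)>0\}\,\triangle\,E\big|\le\lambda^{C_2}\delta\qquad\text{for all }t\ge\delta^{-3}.
\end{equation}
\item Conditions \eqref{eq:P1} and \eqref{eq:P2} hold with probability at least $1-\delta$ when $m\ge\lambda^{C_3}\delta^{-\kappa}$, where
\[
\kappa=1+\frac1\alpha\ \text{ in \ref{m:inp}},\qquad
\kappa=1+2a+\frac1\alpha\ \text{ in \ref{m:bp}},\qquad
\kappa=\frac4\alpha\ \text{ in \ref{m:cs}}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In model \ref{m:inp}, let $E$ satisfy \ref{a:edge}, and let $\xb=F_+\mathbf 1_E+F_-\mathbf 1_{E^c}$. Assume that $\norm{F_\pm}_{C^\alpha}\le M$ and that $|F_+-F_-|\ge1/M$ on $\partial E$. There is a finite list of offset pairs, depending only on $(\alpha,M)$, with the following property. Run \eqref{eq:flow} up to time $\delta^{-3}$ for each pair, on half of the rescaled data $12My$. Keep the output that best fits the other half, and undo the scaling. If $m\ge\lambda^C\delta^{-1-1/\alpha}$, the squared error is $\lesssim\delta$ with probability at least $1-2\delta$.
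\end{corollary}

We comment on these statements before proving them.
\begin{enumerate}[label=$\bullet$]
\item Up to logarithms, the squared error is $m^{-1/\kappa}$. Section~\ref{sec:tight} shows that this is optimal in inpainting, denoising and tomography. In compressed sensing, the rate $m^{-\alpha/4}$ improves on the guarantee $m^{-1}$ for total variation \cite{nw} when $\alpha>4$. We do not claim optimality in \ref{m:cs}, nor in \ref{m:bp} for $a>1/2$.
\item In \ref{m:inp} the width is $k\lesssim m^{2/(\alpha+1)}$, which is sublinear in the number of samples. The bound \eqref{eq:main} holds at all large times, so no stopping rule is involved.
\item The network does not stay close to its linearization. The Jacobian of the gate carries the factor $S'(z)$. This factor equals $1/4$ at the start, and its integral is $\lesssim\delta$ at the end.
\item The theorem concerns the gated network with the variance term, and the proof uses both. It does not cover a U-Net trained on the bare least-squares loss. The resolution $\hs$ is matched to $\alpha$ and $\delta$. The edges may have neither corners nor junctions.
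\end{enumerate}

\section{Proof}
We prove the two claims in turn. The three lemmas that they use are stated and proved afterwards.

Let $s=+1$ on $E$ and $s=-1$ off $E$. Let $v_s$ equal $v_+$ on $E$ and $v_-$ off $E$. Put $\vb=(v_++v_-)/2$, and let $e=|\mu-\mathbf 1_E|=S(-sz)$ be the error of the mask. For every real $y$,
\begin{align}
\tfrac12(x-y)^2+\tfrac12\mu(1-\mu)J^2
&=\tfrac12\mu(v_+-y)^2+\tfrac12(1-\mu)(v_--y)^2\nonumber\\
&=\tfrac12(v_s-y)^2+e\,sJ\,(y-\vb).\label{eq:id}
\end{align}
Hence, with $\Delta=sJ(\xb-\vb)$,
\begin{equation}\label{eq:pop}
\pop=\tfrac12\norm{v_s-\xb}^2+\int\Delta\,e,\qquad
\ip{\nabla_c\pop}{c'}=-\int S'(z)\,\Delta\,s\,\psi .
\end{equation}
Lemma~\ref{lem:up} gives $|v_\pm-b_\pm|\le1+\delta$. Thus $J$ and $s(\xb-\vb)$ both have the sign of $b_+-b_-$, and their moduli are at least $3$ and $2/3$ respectively. Therefore
\[
2\le\Delta\le C,\qquad\pop\le C .
\]
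The left side of \eqref{eq:main} is at most $2\pop+2\int e\le3\pop$, so it suffices to bound $\pop$. By \ref{a:edge} and the implicit function theorem,
\begin{equation}\label{eq:area}
|\{|\gamma|\le r\}|\le Cr\qquad\text{for all }r>0 .
\end{equation}
Let $c^\circ$ and $d^\circ$ be given by Lemma~\ref{lem:up}. Set $R_*=1/(2\delta(1+|c^\circ|))$, so that $1/\delta\lesssim R_*\le1/\delta$.

\subsubsection{Proof of Claim (i)}
Let $t_*$ be the largest time in $[0,R_*^3]$ up to which $(1+\norm c_\infty)\pop\le\lambda^{C_1}$. Then \eqref{eq:P2} is available on $[0,t_*]$. The constants in the five steps below do not depend on $C_1$.

\smallskip\noindent\emph{Step 1: mirror form.}
For $b>0$, define $\Psi_b$ on $(-b,b)$ by $\Psi_b''(w)=(1-w^2/b^2)^{-2}$ and $\Psi_b(0)=\Psi_b'(0)=0$. By the chain rule, \eqref{eq:flow} reads coordinatewise
\[
\Psi_{1/\delta}''(c)\,\dot c=-\nabla_c\loss,\qquad\Psi_1''(d)\,\dot d=-\hs^{-1}\nabla_d\loss .
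\]
Let $D_b(w^*,w)=\sum_j[\Psi_b(w_j^*)-\Psi_b(w_j)-\Psi_b'(w_j)(w_j^*-w_j)]$. For any fixed $c^*$ with $\norm{c^*}_\infty<1/\delta$,
\begin{equation}\label{eq:mirror}
\frac{\mathrm d}{\mathrm dt}D_{1/\delta}(c^*,c)=\ip{\nabla_c\loss}{c^*-c},\qquad
\hs\frac{\mathrm d}{\mathrm dt}D_1(d^\circ,d)=\ip{\nabla_d\loss}{d^\circ-d}.
\end{equation}
We have $D_b(w^*,w)\ge|w^*-w|^2/2$. If $\norm{w^*}_\infty\le b/2$, then $D_b(w^*,0)\le|w^*|^2$. Finally $\hs D_1(d^\circ,0)\le C\hs\,\#\Gamma_{h'}\lesssim1$.

\smallskip\noindent\emph{Step 2: a maximum principle.}
Fix a constant $\eta>0$ such that, on $\{|\gamma|\le2\eta\}$,
\[
|\nabla\gamma|\ge\frac1{2M},\qquad\Big|\gamma\operatorname{div}\frac{\nabla\gamma}{|\nabla\gamma|^2}\Big|\le\frac12 .
\]
We claim that $sz\ge-1$ on $\{|\gamma|\ge\eta\}$ for all $t\le t_*$.

Let $r_0=\eta/(4M)$. Consider a neuron of the gate whose node $j$ satisfies $|\gamma(j)|\ge\eta/2$, so that $s$ is constant on the open ball $\Ball(j,r_0)$. The corresponding column $\psi$ of $\Vv$ is non-negative. Its scale is at most $1/\lambda$, so its mass outside this ball is at most $\delta^5$. By \eqref{eq:P2} and \eqref{eq:pop},
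\[
-s(j)\,\partial_{c_j}\loss\ge\int S'(z)\big(\Delta\,s\,s(j)-1\big)\psi-\delta^4\ge-2\delta^4 .
\]
Since $\Psi''_{1/\delta}\ge1$ and $t_*\le\delta^{-3}$, we get $s(j)c_j\ge-2\delta$.

Now let $|\gamma(p)|\ge\eta$. All nodes within distance $r_0$ of $p$ are of the above kind, and they lie on the same side of the edge as $p$. The other nodes contribute at most $\delta$ to $|z(p)|$, by Lemma~\ref{lem:up}(i). Thus $s(p)z(p)\ge-C\delta$, which proves the claim. Since $S'(z)=S(sz)\,e$, it follows that $e\le4S'(z)$ on $\{|\gamma|\ge\eta\}$.

\smallskip\noindent\emph{Step 3: a Hardy inequality.}
Let $X=\chi_0(\gamma)\,\gamma\nabla\gamma/|\nabla\gamma|^2$, where $\chi_0$ is a smooth cutoff equal to one on $[-\eta,\eta]$ and supported in $(-2\eta,2\eta)$. Then $|X|\le C|\gamma|$ and $|\operatorname{div}X|\le C$, while $\operatorname{div}X\ge1/2$ on $\{|\gamma|\le\eta\}$.

The field $eX$ is Lipschitz, because $X$ vanishes where $e$ jumps. Hence $\int e\operatorname{div}X=-\int X\cdot\nabla e$, where $|\nabla e|=S'(z)|\nabla z|$ off the edge. Step~2 and Lemma~\ref{lem:up}(ii) then give, for $t\le t_*$,
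\begin{equation}\label{eq:hardy}
\int e\le C\int|\gamma|\,S'(z)|\nabla z|+C\int_{|\gamma|\ge\eta}e
\lesssim(1+\norm c_\infty)\int S'(z)|\gamma| .
\end{equation}

\smallskip\noindent\emph{Step 4: the gate finds the edges.}
Let $1\le R\le R_*$, and put $c^*=Rc^\circ$ and $c'=c^*-c$. By Lemma~\ref{lem:up}(iii), the function $\psi=\Vv c'$ satisfies $\big|s\psi-R|\gamma|\big|\le C+|z|$. Using \eqref{eq:P2}, \eqref{eq:pop} and $\Delta\ge2$, we obtain
\[
\ip{\nabla_c\loss}{c^*-c}\le-R\int S'(z)|\gamma|+C\int S'(z)(1+|z|)+\delta^4 .
\]
Separating the cases $|z|\le2\lambda$ and $|z|>2\lambda$ shows that $S'(z)(1+|z|)\le3\lambda S'(z)+\delta$. By \eqref{eq:area}, we have $3C\lambda\le R|\gamma|/2$ outside a set of area $\lesssim1/R$. Therefore
\[
\ip{\nabla_c\loss}{c^*-c}\le-\frac R2\int S'(z)|\gamma|+\frac{\lambda^C}R .
\]
Integrating \eqref{eq:mirror} up to any $T\le\min(R^3,t_*)$ yields
\begin{equation}\label{eq:regret}
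\frac12|c(T)-Rc^\circ|^2+\frac R2\int_0^T\!\!\int S'(z)|\gamma|\,\mathrm dt\le R^2|c^\circ|^2+\lambda^CR^2\lesssim R^2 .
\end{equation}
In particular $|c(t)|\lesssim R$ for $t\le\min(R^3,t_*)$. If $T=R^3\le t_*$, then \eqref{eq:hardy} and \eqref{eq:regret} give
\begin{equation}\label{eq:avg}
\frac1T\int_0^T\!\!\int e\,\mathrm dt\lesssim\frac{R\cdot R}{R^3}=\frac1R .
\end{equation}

\smallskip\noindent\emph{Step 5: the intensities, and conclusion.}
Keep $T=R^3\le t_*$. Convexity in $d$ and \eqref{eq:mirror} give
\[
\int_0^T\big(\loss(c,d)-\loss(c,d^\circ)\big)\,\mathrm dt\le\hs D_1(d^\circ,0)\lesssim1 .
\]
By \eqref{eq:P1}, \eqref{eq:pop} and Lemma~\ref{lem:up}(iii), $\loss(c,d^\circ)-\loss_0\le C\delta+C\int e$. With \eqref{eq:avg}, the average of $\loss-\loss_0$ over $[0,T]$ is therefore $\lesssim1/R$. Since $\loss$ is non-increasing and \eqref{eq:P1} holds everywhere,
\begin{equation}\label{eq:decay}
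\pop(t)\lesssim1/R\qquad\text{for all }t\ge R^3 .
\end{equation}

For $1\le t\le t_*$, take $R=t^{1/3}$ in \eqref{eq:regret} and \eqref{eq:decay}. For $t\le\min(1,t_*)$, take $R=1$ in \eqref{eq:regret} and use $\pop\le C$. In both cases $(1+\norm{c(t)}_\infty)\pop(t)\le\lambda^{C_0}$, for a constant $C_0$ independent of $C_1$. We choose $C_1=C_0+1$. By continuity, $t_*=R_*^3$. Then \eqref{eq:decay} with $R=R_*$ proves \eqref{eq:main}.\qed

\subsubsection{Proof of Claim (ii)}
Let $(\theta_j)_{j\in\Gamma_{\hs}}$ be the columns of $\Uv_{\hs}$. By Lemma~\ref{lem:up}, they are non-negative, they sum to $1$ up to $\delta^q$, and $\theta_j\le\delta^q$ outside $\Ball(j,\lambda\hs)$. For an admissible triple, put
\[
I=\int S'(z)|\psi|,\qquad K=\frac{1+\norm c_\infty}{\hs}+\frac1{\hs^2}\le\frac C{\delta\hs}.
\]
The key estimates, proved in Lemma~\ref{lem:rh}, are
\begin{equation}\label{eq:rh}
\sum_j\norm{\theta_jS'(z)\psi}_\infty\lesssim KI+\delta^q,\qquad
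\sum_j\norm{\theta_je}_\infty\lesssim K\int e+\frac1{\hs}.
\end{equation}
In each model we apply a concentration inequality on the nets of Lemma~\ref{lem:net}. There are polynomially many nets in $1/\delta$. Adding $C\lambda$ to their log-cardinalities makes the total failure probability at most $C\delta^2\le\delta$.

\smallskip\noindent\emph{Model \ref{m:inp}.}
Write $P_m$ for the empirical mean. Let $Z=F_1(p)+F_2(p)\epsilon$, where $|F_1|,|F_2|\le CF$ for a fixed function $F\ge0$. Bernstein's inequality \cite[Theorem~2.10]{blm} gives, with probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:bern}
|P_mZ-\E Z|\le C\norm F\sqrt{\frac\tau m}+C\norm F_\infty\frac\tau m
\le\frac14\int F+C\norm F_\infty\frac\tau m .
\end{equation}
By Markov's inequality, we may assume that $P_m|\epsilon|\le\delta^{-2}$. Replacing a triple by its representative in a net, or $\sum_j\theta_j$ by $1$, then costs $\delta^q$.

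By \eqref{eq:id}, $\ip{\nabla_c\loss}{c'}=-P_m[S'(z)\psi J(y-\vb)]$, whose mean is $\ip{\nabla_c\pop}{c'}$. Insert the factor $\theta_j$, and apply \eqref{eq:bern} on the local net at $j$, with $F=\theta_jS'(z)|\psi|$ and $\tau\lesssim1$. Summing over $j$ and using \eqref{eq:rh}, we get
\[
|\ip{\nabla_c\loss-\nabla_c\pop}{c'}|\le\Big(\frac13+\frac{\lambda^C}{m\delta\hs}\Big)I+\delta^q .
\]
Since $m\delta\hs\ge\lambda^{C_3}/2$, this gives \eqref{eq:P2} for $C_3$ large.

Next take $\loss_0=P_m\epsilon^2/2$. By \eqref{eq:id},
\[
\loss-\loss_0=P_m\big[\tfrac12(v_s-\xb)^2-(v_s-\xb)\epsilon\big]+P_m\big[e\,sJ(y-\vb)\big].
\]
For the first term, use the first bound in \eqref{eq:bern} on the net for $d$, with $F=|v_s-\xb|\le3$ and $\tau\lesssim1/\hs$. For the second, use the local nets with $F=\theta_je$, and then \eqref{eq:rh}. We find
\[
|\loss-\loss_0-\pop|\le\frac14\norm{v_s-\xb}^2+\Big(\frac13+\frac{\lambda^C}{m\delta\hs}\Big)\int e+\frac{\lambda^C}{m\hs}+\delta^q ,
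\]
which gives \eqref{eq:P1}.

\smallskip\noindent\emph{Model \ref{m:bp}.}
Here $\loss=\pop-m^{-1/2}\ip\zeta x-\norm\xb^2/2$. Let $b\in\{1,b_+,b_-\}$. Multiplication by $b$ is bounded on $H^a$. Hence $\E\norm{b\zeta}_{H^{-4}}^2\le C$, and we may assume that $\norm{b\zeta}_{H^{-4}}\le1/\delta$.

Let $F$ be regular in the sense of Lemma~\ref{lem:net}. Then $\ip\zeta{bF}$ is Gaussian with standard deviation $\lesssim\delta^{-a}\norm F+\delta^q$. For a family of such functions with a net of log-cardinality at most $\tau\ge1$, a union bound gives
\begin{equation}\label{eq:gauss}
|\ip\zeta{bF}|\lesssim\sqrt\tau\,\delta^{-a}\norm F+\delta^q
\end{equation}
on the net. This extends to the whole family, because the difference between $F$ and its representative is regular and uniformly small, hence small in $H^4$. We will also use the Cauchy--Schwarz bound
\begin{equation}\label{eq:cs}
\sum_j\norm{\theta_jF}\le\Big(\sum_j\norm{\theta_jF}_\infty\Big)^{1/2}\Big(2\int|F|\Big)^{1/2}.
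\end{equation}

Expand $J=b_+-b_-+\Uv_{h'}(d_+-d_-)$. Apply \eqref{eq:gauss}, with $\tau\lesssim1$, to each resulting term of $\theta_jS'(z)\psi J$. By \eqref{eq:cs} and \eqref{eq:rh},
\[
|\ip{\nabla_c\loss-\nabla_c\pop}{c'}|=m^{-1/2}|\ip\zeta{S'(z)\psi J}|\lesssim\varrho\,I+\delta^q,
\qquad\varrho=\frac{\delta^{-a}}{\sqrt{m\delta\hs}} .
\]
Since $\varrho^2\le2\lambda^{-C_3}$, this gives \eqref{eq:P2}.

Let $x^*,\mu^*,e^*$ correspond to the fixed coefficients $(R_*c^\circ,d^\circ)$. Then $e^*\le C\exp(-R_*|\gamma|)$. So \eqref{eq:area} gives $\int e^*\lesssim\delta$, and \eqref{eq:pop} gives $\norm{x^*-\xb}^2\lesssim\delta$. Write
\[
x-x^*=(\mu-\mu^*)J+F_d,\qquad F_d=\mu^*\Uv_{h'}(d_+-d_+^\circ)+(1-\mu^*)\Uv_{h'}(d_--d_-^\circ).
\]
We have $|\mu-\mu^*|\le e+e^*$ and $\int(e+e^*)\lesssim\pop+\delta$. By \eqref{eq:cs} and \eqref{eq:rh},
\[
\sum_j\norm{\theta_j(\mu-\mu^*)}\lesssim\frac{\pop+\delta}{\sqrt{\delta\hs}} .
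\]
The triangle inequality gives $\norm{F_d}\lesssim\sqrt{\pop+\delta}\le(\pop+\delta)/\sqrt\delta$. Apply \eqref{eq:gauss} to the terms of $\theta_j(\mu-\mu^*)J$ with $\tau\lesssim1$, and to $F_d$ with $\tau\lesssim1/\hs$. We obtain
\[
m^{-1/2}|\ip\zeta{x-x^*}|\lesssim\varrho\,(\pop+\delta)+\delta^q .
\]
This gives \eqref{eq:P1} with $\loss_0=-m^{-1/2}\ip\zeta{x^*}-\norm\xb^2/2$.

\smallskip\noindent\emph{Model \ref{m:cs}.}
Put $r_i=\ip{\xi_i}{x-\xb}-\epsilon_i$ and $F=S'(z)\psi J$. Use the global net, for which $\tau\lesssim\hs^{-2}$ and thus $\tau\le m$. Bernstein's inequality for products of Gaussian variables gives
\begin{align*}
\big|P_mr^2-\norm{x-\xb}^2-\sigma^2\big|&\le C\sqrt{\tau/m}\,(\pop+\delta)+\delta^q,\\
\big|P_m[r\ip\xi F]-\ip{x-\xb}F\big|&\le C\sqrt{\tau/m}\,\sqrt{\pop+\delta}\,\norm F+\delta^q .
\end{align*}
These bounds extend from the net to all triples as in \ref{m:bp}, since we may assume that $P_m\norm{b\xi}_{H^{-4}}^2\le\delta^{-2}$ for $b\in\{1,b_+,b_-\}$.

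The first bound gives \eqref{eq:P1} with $\loss_0=\sigma^2/2$. The left side of the second is the left side of \eqref{eq:P2}. By \eqref{eq:rh}, $\norm F^2\le\norm F_\infty\int|F|\lesssim K(I+\delta^q)^2$. The condition in \eqref{eq:P2} implies $K(\pop+\delta)\lesssim\hs^{-2}$. The right side of the second bound is therefore $\lesssim\hs^{-2}m^{-1/2}I+\delta^q$. This gives \eqref{eq:P2}, because $m\hs^4\ge\lambda^{C_3}/16$.\qed

\subsubsection{Proof of Corollary~\ref{cor}}
Choose a constant $r\le1/(24M)$ such that $|F_+-F_-|\ge3/(4M)$ on $\{|\gamma|\le2r\}$. By the Arzel\`a--Ascoli theorem, there is a fixed finite list of triples, with $C^\alpha$ norms at most $M$, that contains some $(\tilde F_+,\tilde F_-,\tilde\gamma)$ at uniform distance less than $r$ from $(F_+,F_-,\gamma)$. To each triple we associate offsets as follows:
\begin{itemize}
\item on $\{|\tilde\gamma|<r\}$, set $b_\pm=12M\tilde F_\pm$;
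\item on $\{\tilde\gamma\ge r\}$, set $b_+=12M\tilde F_+$ and $b_-=b_+-6$;
\item on $\{\tilde\gamma\le-r\}$, set $b_-=12M\tilde F_-$ and $b_+=b_-+6$.
\end{itemize}
For the nearby triple, $12M\xb$ satisfies the standing assumptions with $f_\pm=12M(F_\pm-\tilde F_\pm)$ and a larger constant in place of $M$. By Theorem~\ref{thm}, the corresponding run has squared error $\lesssim\delta$. All runs have bounded outputs. By the first bound in \eqref{eq:bern}, applied to the second half of the data, the selected run has squared error at most three times the best one, plus $C\lambda/m$.\qed

\medskip
It remains to establish the three lemmas.

\begin{lemma}[Upsampling]\label{lem:up}
Let $h$ be one of the scales of the network.
\begin{enumerate}[label=(\roman*)]
\item The columns of $\Uv_h$ are non-negative and sum to $1$ up to $\delta^q$. At any point, the columns whose nodes are at distance at least $r$ sum to at most $C\exp(-r^2/(4h^2))$.
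\item The function $z=\Vv c$ is entire. On the strip $|\operatorname{Im}p|\le\hs$, it satisfies $|z|+|\nabla z|+\hs|\nabla^2z|\lesssim\norm c_\infty$.
\item There are $c^\circ$ and $d^\circ$ such that
\begin{gather*}
|c^\circ|\lesssim1,\qquad\norm{\Vv c^\circ-\gamma}_\infty\le C\delta,\\
\norm{d^\circ}_\infty\le1-\tfrac1{2M},\qquad\norm{\Uv_{h'}d^\circ_\pm-f_\pm}_\infty\le C\sqrt\delta .
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
By Poisson summation, $\Uv_h$ maps the samples of $e^{2\pi i\omega\cdot p}$ to
\begin{equation}\label{eq:poisson}
\sum_{n\in\Z^2}e^{-2\pi^2h^2|\omega+Nn|^2}\,e^{2\pi i(\omega+Nn)\cdot p}.
\end{equation}
If $|\omega|\le1/h$, the terms with $n\ne0$ sum to at most $Ce^{-\lambda^2}$ in modulus.

(i) Take $\omega=0$ for the first statement. For the second, note that $G_h\le2\exp(-r^2/(4h^2))\,G_{\sqrt2h}$ at distance at least $r$ from the origin.

(ii) For real $p,p'$ we have $|G_h(p+ip')|\le e^{|p'|^2/(2h^2)}G_h(p)$. Cauchy's estimates then give $|\nabla^l\Uv_hc|\le Ch^{-l}\norm c_\infty$ on $|\operatorname{Im}p|\le h$, for $l\le2$. Sum over the at most $C\lambda$ scales.

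(iii) Let $\chi$ be smooth, even, supported in the unit disc, and equal to one on the disc of radius $1/2$. Let $\Pi_h$ be the Fourier multiplier $\chi(h\omega)$. Its kernel has integral one and vanishing higher moments, so $\norm{\Pi_hf-f}_\infty\le Ch^\alpha\norm f_{C^\alpha}$.

Let $\Sigma_h$ be the multiplier $\chi(h\omega/2)e^{2\pi^2h^2|\omega|^2}$, whose norm on $L^\infty$ is at most $C$. Let $f$ have spectrum in $|\omega|\le1/h$. By \eqref{eq:poisson}, $\Uv_h$ maps the samples of $\Sigma_hf$ to $f$, up to $\delta^q\norm f_\infty$.

Take for $d_\pm^\circ$ the samples of $\Sigma_{h'}\Pi_{h'}f_\pm$. The operator $\Sigma_{h'}\Pi_{h'}$ is a convolution with a rescaled Schwartz kernel of integral one. Hence $\norm{d_\pm^\circ}_\infty\le\norm{f_\pm}_\infty+Ch'$. The approximation error is at most $Ch'^\alpha+\delta^q\le C\sqrt\delta$.

For the gate, let $h_0$ be the coarsest scale of the pyramid, and write
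\[
\Pi_{\hs}\gamma=\Pi_{h_0}\gamma+\sum_{h<h_0}(\Pi_h-\Pi_{2h})\gamma .
\]
At scale $h$, take for $c^\circ$ the samples of $h^{-1}\Sigma_h$ applied to the corresponding term. For $h<h_0$ there are at most $4\lambda^2h^{-2}$ samples, each bounded by $Ch$ because $\alpha\ge2$. For $h=h_0$ there are at most $C\lambda^4$ samples, each bounded by $C\lambda$. Thus $|c^\circ|\lesssim1$, and the error is at most $C\hs^\alpha+\delta^q\le C\delta$.\qed
\end{proof}

\begin{lemma}[Reverse H\"older inequality]\label{lem:rh}
Let $(c,d,c')$ be admissible. Let $f\in\{1,\psi\}$ and $\Phi\in\{S',S,1-S\}$. For every $p\in\T$,
\begin{equation}\label{eq:point}
\Phi(z(p))\,|f(p)|\lesssim K\int_{\Ball(p,\hs)}\Phi(z)|f|+\delta^q .
\end{equation}
As a consequence, \eqref{eq:rh} holds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:up}(ii), there is $L$ with $\hs^{-2}\le L\lesssim K$ such that $|\nabla z|\le L\hs$ and $|\nabla^2z|\le L$ on the strip $|\operatorname{Im}p|\le\hs$. We build a holomorphic chart $\Theta$ on the unit bidisc, with $\Theta(0)=p$ and $|\Theta-p|\le\hs$. On the real square, it will be real and injective, with constant Jacobian at least $1/(64L)$, and it will satisfy $|z\circ\Theta-z(p)|\le1$.

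Let $g=|\nabla z(p)|$, and choose an orthonormal frame $(\nu_1,\nu_2)$ with $\nabla z(p)=g\nu_2$. If $g\le\sqrt L$, Taylor's formula shows that $\Theta(w)=p+(w_1\nu_1+w_2\nu_2)/(4\sqrt L)$ has the required properties.

If $g>\sqrt L$, we follow the level curve of $z$ through $p$. Put $r=g/(8L)\le\hs/8$ and
\[
Q(w)=\frac{z\big(p+r(w_1\nu_1+w_2\nu_2)\big)-z(p)}{rg}-w_2 .
\]
On the closed bidisc, $|\nabla Q|\le\sqrt2\,rL/g\le1/4$, and $Q(0)=0$. So $w_2\mapsto-Q(w_1,w_2)$ is a contraction of the closed unit disc. Its fixed point $\beta(w_1)$ is holomorphic in $w_1$, real for real $w_1$, and zero at zero. Define
\[
\Theta(w)=p+r\big(w_1\nu_1+\beta(w_1)\nu_2\big)+\frac{w_2}{8g}\,\nu_2 .
\]
This map is injective, with Jacobian $r/(8g)=1/(64L)$. Since $1/(8g)\le r$, we have $|\Theta-p|\le3r\le\hs$. Within distance $3r$ of $p$ we have $|\nabla z|\le2g$. As $z(\Theta(w_1,0))=z(p)$, it follows that $|z\circ\Theta-z(p)|\le1/4$.

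In both cases $f\circ\Theta$ is holomorphic and bounded by $\delta^{-2}$ on the bidisc. On $[-1/2,1/2]^2$, it is within $\delta^q$ of its Taylor polynomial of degree $n\le C\lambda$ in each variable. Nikolskii's inequality \cite[Chapter~4]{dl} states that $\norm P_\infty\le Cn^2\norm P_{L^1}$ for a polynomial of degree $n\ge1$ on a unit interval. We apply it in each variable and then change variables:
\[
|f(p)|\lesssim\int_{[-1/2,1/2]^2}|f\circ\Theta|+\delta^q\le64L\int_{\Theta([-1/2,1/2]^2)}|f|+\delta^q .
\]
We have $\Phi\le1$ and $|(\log\Phi)'|\le1$, so $\Phi(z(p))\le3\Phi(z)$ on the last domain. This proves \eqref{eq:point}.

To get \eqref{eq:rh}, recall that $\theta_j\le2$ everywhere and $\theta_j\le\delta^q$ outside $\Ball(j,\lambda\hs)$. Each point lies in $\lesssim1$ of the balls $\Ball(j,2\lambda\hs)$. Summing \eqref{eq:point} over $j$ gives the first estimate.

For the second, suppose first that $\Ball(j,2\lambda\hs)$ misses the edge. Then $e$ equals $S(z)$ or $1-S(z)$ on that ball, and \eqref{eq:point} applies with $f=1$. By \eqref{eq:area}, there are $\lesssim1/\hs$ other nodes, and each contributes at most $2$.\qed
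\end{proof}

\begin{lemma}[Nets and effective bandwidth]\label{lem:net}
\begin{enumerate}[label=(\roman*)]
\item There are deterministic finite sets of admissible triples in which every admissible triple has a representative, as follows.
\begin{itemize}
\item The \emph{global net} has log-cardinality $\lesssim\hs^{-2}$. It reproduces $z,\psi,v_\pm$ up to $\delta^q$ on $\T$.
\item The \emph{net for $d$} has log-cardinality $\lesssim\hs^{-1}$. It reproduces $v_\pm$ up to $\delta^q$ on $\T$.
\item The \emph{local net at $j$} has log-cardinality $\lesssim1$. It reproduces $z,\psi,v_\pm$ up to $\delta^q$ on $\Ball(j,\lambda\hs)$.
\end{itemize}
\item Call $F$ \emph{regular} if it is a polynomial, with bounded degree and coefficients, in a bounded number of functions of the form $\theta_j$, $\sum_j\theta_j$, $\psi$, $\Uv_{h'}d_\pm$ or $S(z)$, coming from admissible triples. Then $\norm F_{H^r}\lesssim\delta^{-r}\norm F+\delta^q$ for $0\le r\le4$.
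\end{enumerate}
\end{lemma}

\begin{proof}
(i) Round each coefficient towards zero to a multiple of $\delta^q$, and count the coefficients. For the local net, also set to zero the coefficients of scale $h$ whose node is farther than $2\lambda h$ from $j$. Every scale is at least $\hs$. By Lemma~\ref{lem:up}(i), this changes the functions by at most $\delta^q$ on $\Ball(j,\lambda\hs)$. At most $C\lambda^4$ coefficients per scale remain.

(ii) By Lemma~\ref{lem:up}(ii), we have $|\operatorname{Im}z|\le1$ on a strip of width $w=\delta\lambda^{-C}\le\hs$. On that strip $F$ is holomorphic and bounded by $\delta^{-C}$. Hence $|\widehat F(\omega)|\le\delta^{-C}e^{-2\pi w|\omega|}$. Split the Sobolev norm at $|\omega|=\lambda^2/w$.\qed
\end{proof}

\section{Tightness of the Rates}\label{sec:tight}
We now compare Theorem~\ref{thm} with what other methods can achieve. The arguments are classical \cite{kt,cd02}. We include them to check that they apply to our class of images.

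\begin{proposition}\label{prop:lower}
Let $M$ and $m$ be large, and let $b_-=0$ and $b_+=6$. Consider the worst-case mean squared error over the images satisfying \ref{a:edge} and \ref{a:int}.
\begin{enumerate}[label=(\roman*)]
\item In model \ref{m:inp}, every estimator has error at least $C^{-1}m^{-\alpha/(\alpha+1)}$.
\item Suppose that $\Av\xb$ is observed in white noise of level $m^{-1/2}$. Suppose also that, for some $a\in[0,1/2]$, we have $\norm{\Av F}\le M\norm F_{H^{-a}}$ for all $F$ supported in $[1/4,3/4]^2$. Then every estimator has error at least $C^{-1}(m\log m)^{-1/(1+2a+1/\alpha)}$.
\item In model \ref{m:inp} with $\sigma=1$, every estimator that is affine in $(y_i)$, for given sample points, has error at least $C^{-1}m^{-1/3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\xb=6\cdot\mathbf 1_E$. For (i) and (ii), start from a smooth set inside $(1/4,3/4)^2$ whose boundary contains a horizontal segment. Cut the segment into intervals of length $r$. Over each interval, either add or do not add a smooth bump of height $r^\alpha/C$. All the resulting sets satisfy \ref{a:edge}.

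Each bump $B$ has area of order $r^{1+\alpha}$, and their number is of order $1/r$. Suppose that the laws of the data for two sets differing by one bump have total variation distance bounded away from one. Then Assouad's lemma bounds the error from below by $r^\alpha/C$.

In (i), take $r$ of order $m^{-1/(1+\alpha)}$. With probability bounded away from zero, no sample falls in $B$.

In (ii), a Fourier expansion in the vertical variable gives
\[
\norm{\mathbf 1_B}_{H^{-a}}^2\le Cr\sum_{n\in\Z}(1+|n|)^{-2a}\min(r^\alpha,1/|n|)^2\le Cr^{1+\alpha(1+2a)}\log(1/r).
\]
We choose $r$ so that the right side is of order $1/m$. The Kullback--Leibler divergence between the two laws is then bounded.

In (iii), let $E$ be a disc with a uniform center and an independent radius, uniform in $[1/8,1/4]$. The image is then a stationary random field. By the asymptotics of the Bessel function $J_1$, its covariance $\mathbf K$ has eigenvalues $k_\omega\ge C^{-1}|\omega|^{-3}$ for $\omega\ne0$.

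Given the sample points, the best affine estimator has average error $\operatorname{tr}\big(\mathbf K^{1/2}(\mathbf I+\mathbf Q)^{-1}\mathbf K^{1/2}\big)$. Here $\mathbf Q=\sum_ig_i\otimes g_i$, and $g_i$ is $\mathbf K^{1/2}$ applied to the Dirac mass at $p_i$. We have $\E\mathbf Q=m\mathbf K$. By operator convexity of the inverse, the error is at least $\sum_{\omega\ne0}(k_\omega^{-1}+m)^{-1}\ge C^{-1}m^{-1/3}$.\qed
\end{proof}

Part (ii) applies to denoising with $a=0$, and to the Radon transform with $a=1/2$. Part (iii) applies to every linearized DIP whose input and stopping time do not depend on the observed values.

\section{Conclusion and Future Work}
We have shown that gradient flow on a narrow, gated, untrained network recovers piecewise smooth images at the minimax rate, up to logarithms, in inpainting, denoising and tomography. The guarantee is in the signal space, and the flow starts with no information on the edges. The gain over linear methods comes from the saturation of the gate, which confines the fine-scale parameters to a neighbourhood of the edges.

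The results are asymptotic. We have not optimized the logarithmic factors, and we report no experiments. Three questions remain open. The first is whether the variance term can be dropped. The second is whether deeper gated networks can handle junctions. The third is whether the exponent $4/\alpha$ in compressed sensing can be lowered to $1/\alpha$, the value suggested by the metric entropy of the class.

\end{document}
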